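# Exact Projection onto {0,±1} Polytopes with Polylogarithmically Many Oracle Calls when the Face Dimension Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perez, Condat and Barlaud project onto the $\ell_{1,\infty}$ ball at a cost governed by a parameter that is essentially the dimension of the face containing the result. We show that a small face dimension helps for every polytope with vertices in $\{0,\pm1\}^N$, even one accessible only through a linear optimization oracle. Given a bound $J$ on this dimension, we compute the Euclidean projection exactly, in the real-number model, with $2^{O(J^3)}(\log N)^{2J+2}$ oracle calls and $N$ times as many operations. No strict complementarity is assumed. A second algorithm handles any compact convex subset of $[-1,1]^N$, provided that distinct entries of the projection differ by at least a known $\gamma$. It reaches accuracy $\varepsilon$ with $O(\gamma^{-3}\log^3(N/\gamma)+\gamma^{-1}\log(1/\varepsilon))$ calls. We also prove two lower bounds for randomized algorithms. When $N\ge 8^{J+2}$, $\Omega(2^J/J)$ calls are necessary. For a certain non-diagonal metric of condition number at most 3, $\Omega(N^{1/7}/\log N)$ calls are necessary already for $J=1$.

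## I. Introduction

Structured sparsity is often imposed by projecting onto a polytope whose vertices are the admissible structures. These may be groups of weights in a neural network, or paths, trees and matchings in structured prediction [3]. For such polytopes, maximizing a linear function is usually easy, whereas a fast projection has to be designed case by case.

Perez, Condat and Barlaud [1] designed one for the $\ell_{1,\infty}$ ball of $n\times m$ matrices. Its cost is $O(nm+J\log(nm))$, where $J$ roughly counts the entries left unchanged. Condat [2] has since obtained $O(nm)$. The parameter $J$ nevertheless has a meaning beyond this ball: it is essentially the dimension of the face on which the projection lands (Section II-C). This suggests a general question. *If the projection lies on a face of small dimension, is it almost as cheap as linear optimization, whatever the polytope?*

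The classical reductions of projection to linear optimization use a number of calls polynomial in the ambient dimension $N$ [4]. So do the linearly convergent Frank–Wolfe methods [5]. Garber [6] asked whether a low-dimensional optimal face removes this dependence. He showed that it does not for Frank–Wolfe-type methods, and he obtained a positive result under strict complementarity. The closest earlier result is that of Garber and Wolf [7]. Their rate is independent of $N$ for many 0/1 polytopes, but it depends on the complementarity margin and on the diameter of the optimal face. The margin can be arbitrarily small, and even an edge can have length of order $\sqrt N$. Decomposition-invariant methods [8], [9] also exploit the optimal face. They rely on optimization over faces, which the plain oracle does not provide in general.

This paper gives the following answers.

- For polytopes with vertices in $\{0,\pm1\}^N$, a known bound $J$ on the face dimension allows exact projection with $2^{O(J^3)}(\log N)^{2J+2}$ calls (Theorem 1). For bounded $J$, near-linear time linear optimization therefore implies near-linear time projection. For 0/1 polytopes and almost every input, $J$ need not be known (Corollary 1).
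- For any compact convex subset of the cube, a known gap $\gamma$ between distinct entries of the projection gives accuracy $\varepsilon$ with a number of calls polynomial in $1/\gamma$ and $\log(N/\varepsilon)$ (Theorem 2).
- In high dimension, an exponential dependence on $J$ and a polynomial dependence on $1/\gamma$ are unavoidable (Theorem 3). Neither positive result extends to general well-conditioned quadratic objectives (Theorem 4).

To our knowledge, these are the first polylogarithmic bounds for this class of polytopes that involve neither a complementarity margin nor the diameter of the face.

The main idea is to replace the quadratic term of the dual problem by a piecewise linear function that preserves the solution and makes it sharp in the $\ell_1$ norm. Several ingredients are borrowed. Our order-preserving rounding is in the spirit of Frank and Tardos [10], and restarting under sharpness is standard [11]. The selection among hypotheses resembles minimum distance estimation [12]. Jumping between scales is a usual device of strongly polynomial algorithms [13].

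The results are theoretical. The constants in Theorem 1 are impractical, and on the $\ell_{1,\infty}$ ball itself the methods of [1], [2] are much faster.

## II. Faces, Oracle, and Projection

### A. Definitions

Let $N\ge2$ and let $P\subseteq[-1,1]^N$ be nonempty, compact and convex. An *oracle call* takes $c\in\mathbb R^N$ and returns an arbitrary maximizer of $\langle c,\cdot\rangle$ over $P$. Arithmetic operations and comparisons on real numbers have unit cost. Given $y\in\mathbb R^N$, we want

$$x^\star=\arg\min_{x\in P}\|x-y\|_2 .$$

A polytope is *ternary* if its vertices lie in $\{0,\pm1\}^N$. The *face dimension* of an instance is the dimension of the smallest face containing $x^\star$. A vector is *$\gamma$-separated* if any two of its entries are equal or differ by at least $\gamma$.

### B. Properties

Define

$$H(x)=\max_{w\in P}\langle y-x,w\rangle,\qquad F=\arg\max_{w\in P}\langle y-x^\star,w\rangle .$$

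The function $H$ is convex and 1-Lipschitz for $\|\cdot\|_1$. One call gives its value and a subgradient $-w\in[-1,1]^N$. Optimality of $x^\star$ means that $x^\star\in F$.

Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(t)=\max(-2,\min(t,2))$. Put $D(x)=H(x)+\sum_i\varphi(x_i)$.

**Lemma 1.** *For all $x\in\mathbb R^N$ and $z\in F$,*

$$H(x)\ge H(x^\star)-\langle z,x-x^\star\rangle, \tag{1}$$

$$D(x)-D(x^\star)\ge\tfrac12\sum_i|x_i-x_i^\star|\,\min(|x_i-x_i^\star|,1). \tag{2}$$

*In particular, $x^\star$ is the unique minimizer of $D$.*

*Proof.* Inequality (1) is $H(x)\ge\langle y-x,z\rangle$. Taking $z=x^\star$ bounds the left side of (2) below by

$$\sum_i\big[\varphi(x_i)-\varphi(x_i^\star)-x_i^\star(x_i-x_i^\star)\big].$$

For $|\alpha|\le1$, the number $\varphi'(t)-\alpha$ has the sign of $t-\alpha$ and magnitude at least $\min(|t-\alpha|,1)$. Integrating gives (2). ∎

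### C. Relation with the $\ell_{1,\infty}$ ball

The unit $\ell_{1,\infty}$ ball is ternary: each vertex has one column of signs and zeros elsewhere. Consider a boundary point with $p$ nonzero columns. Suppose that, within these columns, $u$ entries are strictly smaller in magnitude than their column maximum.

On the smallest face containing this point, those $u$ entries vary freely, and the $p$ column maxima vary subject to having sum 1. The face dimension is thus $u+p-1$. This is essentially the number of heap extractions performed by the algorithm of [1].

## III. Projection Algorithms

### A. Algorithmic mechanisms

We use two published tools.

**Multiplicative weights** [14], applied to the $2N$ vertices of the $\ell_1$ ball. Let $0<\eta\le r$. There is a deterministic rule that, in round $t$, outputs $e_t$ with $\|e_t\|_1\le r$ and then receives $g_t$ with $\|g_t\|_\infty\le3$. It costs $O(N)$ operations per round. After $T=O((r/\eta)^2\log N)$ rounds,

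$$\frac1T\sum_t\langle g_t,e_t-e\rangle\le\eta\qquad\text{whenever }\|e\|_1\le r. \tag{3}$$

Hence $T$ evaluations minimize within $\eta$, over an $\ell_1$ ball of radius $r$, any convex function whose subgradients lie in $[-3,3]^N$.

**Cutting planes** [15]. Let $f$ be convex on $[-1,1]^d$, with values varying by at most $M$. A deterministic method queries values and subgradients at $O(d\log(2+dM/\eta))$ points, one of which is optimal within $\eta$. Its running time is polynomial in the number of queries.

Until Section III-D, $P$ is ternary and the face dimension is at most $J$. By Carathéodory's theorem,

$$x^\star=V\lambda^\star ,$$

where $V$ has $k\le J+1$ columns, which are affinely independent vertices of $P$, and $\lambda^\star$ is a positive vector in the unit simplex $\Delta\subset\mathbb R^k$. Positivity forces every column into $F$. Hence $V\mu\in F$ for all $\mu\in\Delta$.

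Elements of $\{0,\pm1\}^k$ are called *patterns*, so the rows of $V$ are patterns. A vector is *simple* if it has at most $3^k$ distinct entries. We set

$$Q=(4k)^{2k},\qquad \kappa=\frac1{4kQ},\qquad R=k\cdot k!\,.$$

The entries of $x^\star$ can be arbitrarily close to one another. The next lemma moves them apart while staying in $F$, and it does so for two candidate weight vectors at once. Lemmas 2–4 are proved in the Appendix.

**Lemma 2.** *Let $\lambda,\lambda'\in\Delta$, and let $\mathcal A$ be the set of all numbers $\langle\pi,\lambda\rangle$ and $\langle\pi,\lambda'\rangle$, where $\pi$ is a pattern. In $2^{O(k^3)}$ operations one can compute $\mu,\mu'\in\Delta$ and $\zeta:\mathcal A\to[-1,1]$ such that, for every pattern $\pi$,*

$$\zeta(\langle\pi,\lambda\rangle)=\langle\pi,\mu\rangle,\qquad \zeta(\langle\pi,\lambda'\rangle)=\langle\pi,\mu'\rangle,$$

*and $\zeta(\beta)-\zeta(\alpha)\ge2\kappa$ whenever $\alpha<\beta$.*

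Let $\Phi$ be a continuous piecewise linear function with breakpoints in $\mathcal A$. Give it slope $-2$ to the left of $\min\mathcal A$, and slope $\zeta(\alpha)+\kappa$ immediately to the right of each $\alpha\in\mathcal A$. Its slope immediately to the left of $\alpha$ is then at most $\zeta(\alpha)-\kappa$. So $\Phi$ is convex, its slopes lie in $[-2,2]$, and

$$\Phi(t)\ge\Phi(\alpha)+\zeta(\alpha)(t-\alpha)+\kappa|t-\alpha|\qquad(\alpha\in\mathcal A,\ t\in\mathbb R). \tag{4}$$

Define

$$E_{\lambda,\lambda'}(x)=H(x)+\sum_i\Phi(x_i).$$

This function can be evaluated without knowing $V$. Call $\lambda$ *$\eta$-good* if $\|V\lambda-x^\star\|_1\le\eta$.

**Proposition 1.** *Suppose that $\nu\in\{\lambda,\lambda'\}$ is $\eta$-good. If $E_{\lambda,\lambda'}(x)\le E_{\lambda,\lambda'}(V\nu)+\eta$, then $\|x-x^\star\|_1\le4\eta/\kappa$.*

*Proof.* Say $\nu=\lambda$; the other case is identical. Put $\bar x=V\lambda$ and $z=V\mu$. Then $z\in F$ and $z_i=\zeta(\bar x_i)$ for all $i$. By (1) and the Lipschitz property of $H$,

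$$H(x)\ge H(\bar x)-\langle z,x-\bar x\rangle-2\eta .$$

Add (4) with $\alpha=\bar x_i$ and $t=x_i$ for every $i$. The linear terms cancel, leaving

$$E_{\lambda,\lambda'}(x)\ge E_{\lambda,\lambda'}(\bar x)+\kappa\|x-\bar x\|_1-2\eta .$$

Thus $\|x-\bar x\|_1\le3\eta/\kappa$. Finally, $\|\bar x-x^\star\|_1\le\eta$. ∎

We next need a short list that contains a good $\lambda$. Let $\pi_0=(1,\dots,1)$. For $l=1,\dots,k-1$, let $\pi_l$ be a most frequent row of $V$ outside the span of $\pi_0,\dots,\pi_{l-1}$, and let $n_l$ be its multiplicity. These *basis patterns* exist because the columns of $V$ are affinely independent.

**Lemma 3.** *If the entries of $u\in\mathbb R^k$ sum to zero, then*

$$\|u\|_1\le R\max_{l\ge1}|\langle\pi_l,u\rangle|,\qquad \|Vu\|_1\le3^kR\max_{l\ge1}n_l|\langle\pi_l,u\rangle| .$$

**Lemma 4.** *Given a simple $\hat x$ and $r>0$ with $\|\hat x-x^\star\|_1\le r$, one can compute a list $\mathcal L\subset\Delta$ that contains a $(\kappa r/56)$-good point. The list has size $2^{O(k^3)}(\log N)^{k-1}$, and building it requires neither the oracle nor knowledge of $V$.*

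### B. Proposed Projection Algorithm

**Theorem 1.** *There is a deterministic algorithm with the following guarantee. Given $y$, an oracle for a ternary polytope, and an upper bound $J\ge1$ on the face dimension, it returns $x^\star$ exactly. It makes $2^{O(J^3)}(\log N)^{2J+2}$ calls and performs $2^{O(J^3)}N(\log N)^{2J+2}$ further operations.*

The proof has two steps.

**From error $r$ to error $r/2$.** We cannot recognize a good point of $\mathcal L$. However, Proposition 1 needs only one member of a pair to be good, which allows a tournament.

> **Algorithm 1: Halve$(\hat x,r)$**
>
> 1. Put $\eta=\kappa r/56$ and build $\mathcal L$.
> 2. For each $(\lambda,\lambda')\in\mathcal L^2$, compute a point $x_{\lambda,\lambda'}$ that minimizes $E_{\lambda,\lambda'}$ within $\eta$ over the ball $\|x-\hat x\|_1\le2r$.
> 3. Choose $\lambda$ such that $\|x_{\lambda,\lambda'}-x_{\lambda,\lambda}\|_1\le r/7$ for all $\lambda'\in\mathcal L$. Put $x=x_{\lambda,\lambda}$.
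> 4. For each $\lambda'\in\mathcal L$, round every entry of $x$ to the nearest number of the form $\langle\pi,\lambda'\rangle$. Return the rounded vector closest to $x$ in the $\ell_1$ norm.

**Proposition 2.** *If $\hat x$ is simple and $\|\hat x-x^\star\|_1\le r$, then Algorithm 1 returns a simple vector within $\ell_1$ distance $r/2$ of $x^\star$. It makes $2^{O(k^3)}(\log N)^{2k-1}$ calls.*

*Proof.* Let $\lambda^\circ\in\mathcal L$ be $\eta$-good. The ball in line 2 contains $V\lambda^\circ$. By Proposition 1, all points $x_{\lambda^\circ,\lambda'}$ and $x_{\lambda,\lambda^\circ}$ are within $\theta=4\eta/\kappa=r/14$ of $x^\star$.

Hence $\lambda^\circ$ passes the test in line 3. For any $\lambda$ that passes it, comparison with $x_{\lambda,\lambda^\circ}$ gives $\|x-x^\star\|_1\le3\theta$. The rounding in line 4 moves $x$ by at most $\|x-V\lambda^\circ\|_1\le4\theta$. The final error is at most $7\theta=r/2$.

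By (3), each of the $|\mathcal L|^2$ minimizations takes $O(\kappa^{-2}\log N)$ calls. ∎

**From geometric convergence to an exact solution.** Repeated halving is not enough, because $x^\star$ may have features at arbitrarily small scales. We show that only $k$ scales matter, and that one call locates each of them.

Consider the polytope of all $\lambda\in\Delta$ such that $\langle\pi,\lambda\rangle\le\langle\pi',\lambda\rangle$ for every pair of patterns satisfying this inequality at $\lambda^\star$. By Cramer's rule, the coordinates of each of its vertices have a common denominator at most $Q$. Write

$$\lambda^\star=\sum_{s=1}^p\tau_s\rho_s,\qquad \tau_1\ge\dots\ge\tau_p>0,\qquad \sum_s\tau_s=1,$$

with affinely independent vertices $\rho_s$. Then $p\le k$. Put $z_s=V\rho_s\in F$, so that $x^\star=\sum_s\tau_sz_s$. We need two facts.

First, for any two patterns, the numbers $\langle\pi-\pi',\rho_s\rangle$ are all nonnegative or all nonpositive. The nonzero ones have magnitude at least $1/Q$. Therefore

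$$|\langle\pi-\pi',\lambda^\star\rangle|<\tau_s/Q\quad\Longrightarrow\quad\langle\pi,\rho_s\rangle=\langle\pi',\rho_s\rangle . \tag{5}$$

Second, with $B=R\,k!\,Q^k$,

$$\sum_t\theta_t=0\quad\Longrightarrow\quad|\theta_s|\le B\Big\|\sum_t\theta_tz_t\Big\|_\infty\ \text{ for all } s. \tag{6}$$

To see this, let $u=\sum_t\theta_t\rho_t$. Lemma 3 gives $\|u\|_1\le R\|Vu\|_\infty$. The $\rho_t$ are linearly independent, and clearing denominators turns them into integer vectors with entries at most $Q$. Cramer's rule then gives $|\theta_s|\le k!\,Q^k\|u\|_1$.

Let $x^{(s)}$ be the projection of $y$ onto the convex hull of $z_1,\dots,z_s$. This vector is simple, and $x^{(p)}=x^\star$.

**Proposition 3.** *For $1\le s<p$, let $G=H(x^{(s)})-\langle y-x^{(s)},x^{(s)}\rangle$. Then*

$$\frac{G}{4kN}\le\tau_{s+1}\le kB^2G,\qquad \|x^{(s)}-x^\star\|_1\le2kN\tau_{s+1}.$$

*Proof.* Put $\tau=\tau_{s+1}$ and $e=x^\star-x^{(s)}$. Since $\langle y-x^\star,\cdot\rangle$ is constant on $F$, the point $x^{(s)}$ is also the projection of $x^\star$ onto the same hull. Moving the weights $\tau_t$ with $t>s$ onto $z_1$ shows that $\|e\|_2\le2k\tau\sqrt N$. Hence $\|e\|_1\le2kN\tau$.

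We have

$$G=\max_{w\in P}\big[\langle y-x^\star,w-x^{(s)}\rangle+\langle e,w-x^{(s)}\rangle\big].$$

The first term is nonpositive, and it vanishes on $F$. So $0\le G\le2\|e\|_1\le4kN\tau$, and $\langle e,z_t-x^{(s)}\rangle\le G$ for every $t$. For $t\le s$, this inner product is nonpositive by optimality of $x^{(s)}$. Consequently,

$$\|e\|_2^2=\sum_t\tau_t\langle e,z_t-x^{(s)}\rangle\le k\tau G .$$

The coefficient of $z_{s+1}$ in $e$ is $\tau$, so (6) gives $\|e\|_2\ge\tau/B$. This proves $\tau\le kB^2G$. ∎

Suppose for now that we know $k$, the vectors $\rho_s$ and the basis patterns. We recover $z_1,\dots,z_p$ one at a time.

> **Algorithm 2: Exact projection.** For $s=0,\dots,p-1$:
>
> 1. If $s=0$, put $\hat x=0$, $r=N$ and $\underline\tau=1/k$. Otherwise compute $x^{(s)}$ and $G$, and put $\hat x=x^{(s)}$, $r=2k^2NB^2G$ and $\underline\tau=G/(4kN)$.
> 2. Repeat $\hat x\leftarrow\mathrm{Halve}(\hat x,r)$ and $r\leftarrow r/2$ until $2(R+1)r<\underline\tau/Q$.
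> 3. For each $l\ge1$, guess an entry $a_l$ of $\hat x$ within $r$ of $\langle\pi_l,\lambda^\star\rangle$. Solve $\langle\pi_0,\lambda\rangle=1$ and $\langle\pi_l,\lambda\rangle=a_l$ for $\lambda$.
> 4. For each $i$, choose a pattern $\pi$ minimizing $|\langle\pi,\lambda\rangle-\hat x_i|$. Set the $i$th entry of $z_{s+1}$ to $\langle\pi,\rho_{s+1}\rangle$.
>
> Return $x^{(p)}$.

After line 1, we have $\|\hat x-x^\star\|_1\le r$ and $\underline\tau\le\tau_{s+1}$. This is clear for $s=0$ and follows from Proposition 3 otherwise. Line 2 preserves both inequalities, so correct guesses exist in line 3. For these guesses, Lemma 3 gives $\|\lambda-\lambda^\star\|_1\le Rr$.

In line 4, the true $i$th row of $V$ achieves a value at most $(R+1)r$. The chosen pattern therefore satisfies

$$|\langle\pi,\lambda^\star\rangle-x_i^\star|\le2(R+1)r<\tau_{s+1}/Q .$$

By (5), line 4 computes $z_{s+1}$ exactly. By induction, the algorithm returns $x^\star$.

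### C. Implementation

*Proof of Theorem 1.* We enumerate everything that Algorithm 2 assumes or guesses, for each $p\le k\le J+1$.

- Each $\rho_s$ is determined by $k-1$ homogeneous equations with coefficients in $\{-2,\dots,2\}$. This gives at most $5^{k^3}$ choices in total.
- There are at most $3^{k^2}$ choices of basis patterns.
- There are at most $3^{k^3}$ choices for all the numbers $a_l$ over all stages.

A run is abandoned if a step is impossible, if $\hat x$ is not simple, or if $G\le0$. We evaluate $D$ at the output of every remaining run and return the best output. One of the outputs is $x^\star$, so Lemma 1 shows that it is the one returned.

In line 1, the ratio $r/\underline\tau$ depends only on $k$ and $N$. Line 2 thus performs $O(k^3+\log N)$ halvings, whatever the guesses. By Proposition 2, the total number of calls is $2^{O(k^3)}(\log N)^{2k}$.

Each $x^{(s)}$ is computed in $2^{O(k)}N$ operations by trying all faces of a simplex. All other work amounts to $2^{O(k^3)}N$ operations per call. ∎

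The promise on $J$ can usually be replaced by a certificate.

**Corollary 1.** *For polytopes with vertices in $\{0,1\}^N$, there is an algorithm that is not given $J$ and never returns a wrong answer. For each such polytope and Lebesgue-almost every $y$, it returns $x^\star$ together with a convex decomposition into vertices. Its cost is that of Theorem 1, with $J$ equal to the true face dimension (or 1 if that is 0).*

*Proof.* For $k=1,2,\dots$, run the algorithm of Theorem 1 with the bound $\max(k-1,1)$, and let $x$ be its output, if any. Enumerate basis patterns and entries $a_l$ of $x$, and solve for $\lambda$ as in Algorithm 2. If $\lambda\in\Delta$, try to find rows in $\{0,1\}^k$ such that $x=V\lambda$.

A 0/1 vector $v$ lies in $P$ exactly when the oracle returns $v$ on the query $2v-\mathbf 1$. Accept if all columns of $V$ pass this test and $H(x)=\langle y-x,x\rangle$. Acceptance proves that $x=x^\star$.

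Suppose that $x^\star$ is a convex combination of $J+1$ affinely independent vertices, where $J$ is the face dimension, and that the weights have distinct subset sums. The rows of $V$ are then determined by $x^\star$ and the weights, so the test succeeds by $k=J+1$. The exceptional points of a face lie in finitely many proper affine subspaces of its affine hull. The corresponding $y$ lie in finitely many hyperplanes. ∎

### D. Separated entries

When the entries of $x^\star$ are well separated, neither enumeration nor integrality is needed.

**Theorem 2.** *Let $P\subseteq[-1,1]^N$ be compact and convex, let $\gamma,\varepsilon\in(0,1]$ be given, and suppose that $x^\star$ is $\gamma$-separated. A deterministic algorithm finds a point $x$, not necessarily in $P$, with $\|x-x^\star\|_2\le\varepsilon$. It makes*

$$O\big(\gamma^{-3}\log^3(N/\gamma)+\gamma^{-1}\log(1/\varepsilon)\big)$$

*calls and performs $N\cdot\mathrm{poly}(1/\gamma,\log(N/\varepsilon))$ further operations.*

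*Proof.* We maintain a partition of the coordinates into $d\le\lceil4/\gamma\rceil$ classes. Let $\mathcal C\cong[-1,1]^d$ be the set of vectors in the cube that are constant on each class. The invariant is that some $u^\star\in\mathcal C$, all of whose entries are entries of $x^\star$, satisfies $\|x^\star-u^\star\|_1\le r$. It holds initially with one class and $r=2N$. While $r\ge\gamma$, we halve $r$ as follows, with $\eta=\gamma r/192$.

*Inner step.* Given $e\in\mathbb R^N$, apply the cutting-plane method with accuracy $\eta$ to $u\mapsto D(u+e)$ on $\mathcal C$. This function varies by at most $6N$, so the method makes $O(\gamma^{-1}\log(N/\gamma))$ calls. Let $x$ be the best queried point $u+e$. Each call also provides an affine minorant $\ell_j$ of $D$ on all of $\mathbb R^N$, with slope in $[-3,3]^N$.

The method would behave identically on the function $u\mapsto\max_j\ell_j(u+e)$. Hence

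$$D(x)\le\min_{u\in\mathcal C}\max_j\ell_j(u+e)+\eta .$$

By the minimax theorem, solving a small linear program to accuracy $\eta$ gives a convex combination $\ell$ of the $\ell_j$ such that $D(x)\le\ell(u+e)+2\eta$ for all $u\in\mathcal C$. This is an accuracy certificate in the sense of [16]. Let $g$ be the slope of $\ell$ and put $e^\star=x^\star-u^\star$. Taking $u=u^\star$ yields

$$D(x)\le D(x^\star)+\langle g,e-e^\star\rangle+2\eta .$$

*Outer step.* Let multiplicative weights choose $e$, and feed it the vectors $g$. By (3), after $O(\gamma^{-2}\log N)$ inner steps the best point satisfies $D(x)\le D(x^\star)+3\eta$.

*New partition.* Split $[-1,1]$ into $\lceil4/\gamma\rceil$ intervals of length at most $\gamma/2$. Classify each coordinate $i$ by the interval that contains $x_i$ clipped to $[-1,1]$. Let the new $u_i^\star$ be an entry of $x^\star$ nearest to the midpoint of that interval, using the same choice throughout the class.

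If $b_i=|x_i^\star-u_i^\star|$ is nonzero, then $b_i\ge\gamma$, and $x_i^\star$ is at distance at least $b_i/2$ from the midpoint. So $|x_i-x_i^\star|\ge b_i/2-\gamma/4\ge b_i/4$. Inequality (2) gives $\gamma\sum_ib_i/32\le3\eta$, that is, $\|x^\star-u^\star\|_1\le r/2$.

After $O(\log(N/\gamma))$ rounds we have $r<\gamma$, which forces $x^\star=u^\star\in\mathcal C$. Finally, minimize $D$ over $\mathcal C$ within $\varepsilon^2/4$ by cutting planes, and apply (2). ∎

**Corollary 2.** *Let $S$ be a face of dimension $J\ge1$ of a ternary polytope, on which the $N$ coordinates define at most $K$ distinct functions. Let $\delta\in(0,1)$. Outside a subset of $S$ of relative volume at most $\delta$, every point is $\delta/(JK^2)$-separated. Theorem 2 therefore applies with $\gamma=\delta/(JK^2)$ to every $y$ that projects onto such a point.*

*Proof.* The difference $f$ of two coordinates is an integer at each vertex. It is thus either an integer constant or has a range of length at least 1 on $S$.

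In the second case, $S$ contains the two cones whose common base is a given level set of $f$ and whose apexes minimize and maximize $f$. So the density of $f$ under the uniform measure on $S$ is at most $J$, and $|f|<\gamma$ has probability at most $2J\gamma$. Sum over at most $K^2/2$ pairs. ∎

One always has $K\le3^{J+1}$, because an affine function on $S$ is determined by its values at $J+1$ affinely independent vertices. For the $\ell_{1,\infty}$ ball, Section II-C gives $K\le2J+3$. In that case, for all but a fraction $\delta$ of each face, the number of calls is polynomial in $J/\delta$ and $\log(N/\varepsilon)$.

## IV. Lower Bounds

The bounds in this section hold for randomized algorithms with arbitrary queries and unlimited computation. An algorithm must succeed with probability at least $1/2$ for every admissible instance and every valid oracle.

Both constructions conceal a uniformly random $\sigma\in\{\pm1\}^s$. The polytope is the convex hull of a finite set $W_\sigma$ of *decoys* and a few *hidden vertices*, drawn at random given $\sigma$. The oracle returns the best decoy, with lexicographic tie-breaking, unless a hidden vertex is strictly better. To each query $c$ we attach a vector $\bar c\in\mathbb R^s$. We call $c$ *regular* if $\bar c_i\sigma_i\ge0$ for at least $s/4$ indices $i$.

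**Lemma 5.** *Let $T\ge1$ satisfy $(T+1)\exp(-s/40)<1/4$. Suppose that:*

1. *for each query, the best decoy takes at most $\exp(s/(10T))$ values as $\sigma$ varies;*
2. *for each $\sigma$ and each regular query, the probability that some hidden vertex beats all decoys is at most $1/(4T)$.*

*Then any algorithm making at most $T$ calls finds $\sigma$ with probability less than $1/2$.*

*Proof.* Fix the random bits, and consider the run in which every answer is the best decoy, stopped after $T$ calls. As $\sigma$ varies, there are at most $\exp(s/10)$ such runs. By Hoeffding's inequality, a fixed query is irregular with probability at most $\exp(-s/8)$. A fixed output equals $\sigma$ with probability $2^{-s}$.

So, except with probability $(T+1)\exp(-s/40)$, this run makes only regular queries and does not output $\sigma$. Given such a $\sigma$, the actual run coincides with it with probability at least $3/4$. ∎

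Write $\mathrm{Top}_m(c)$ for the sum of the $m$ largest magnitudes in $c$. Let $b$ be the $m$th largest magnitude, and let $c^\flat$ be $c$ clipped to $[-b,b]$. Since $\mathrm{Top}_m(c)=\|c-c^\flat\|_1+mb$, every $v$ in the cube satisfies

$$\langle c^\flat,v\rangle\le mb\quad\Longrightarrow\quad\langle c,v\rangle\le\mathrm{Top}_m(c). \tag{7}$$

### A. Dependence on the face dimension

**Theorem 3.** *Let $J$ be sufficiently large and $N\ge8^{J+2}$. Approximating $x^\star$ within $2^{-J-1}$ in the $\ell_\infty$ norm requires $\Omega(2^J/J)$ calls. This holds even for ternary polytopes with $y=0$, face dimension $J$, and $x^\star$ being $2^{-J-1}$-separated.*

In particular, Theorem 2 needs $\Omega(1/(\gamma\log(1/\gamma)))$ calls when $N$ is large and $\varepsilon\le\gamma$.

*Proof.* Put $k=J+1$, $q=2^k-1$, $s=8q^3$ and $m=2s/q$. We work in $\mathbb R^s$ and pad with zero coordinates. Take $\bar c=c$ and $T=\lfloor q/(60k)\rfloor$.

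Let $\Gamma$ be the $k\times k$ matrix with $1$ on the diagonal, $-1$ below it and $0$ above it. For $\lambda_l^\star=2^{l-1}/q$, every entry of $\Gamma\lambda^\star$ equals $1/q$. Form an $s\times k$ matrix by repeating row $j$ of $\Gamma$ exactly $2^{k-j}s/q$ times. Each of its columns sums to $s/q$.

Permute the rows uniformly at random, and multiply row $i$ by $\sigma_i$. The columns $v_1,\dots,v_k$ of the resulting matrix $V$ are the hidden vertices. They are linearly independent and satisfy

$$V\lambda^\star=\sigma/q,\qquad\langle\sigma,v_l\rangle=s/q .$$

The decoys are all $w\in\{0,\pm1\}^s$ with at most $3m$ nonzero entries and $\langle\sigma,w\rangle>s/q$. Thus the hidden vertices span a face of dimension $J$, and $x^\star=\sigma/q$. An output of the stated accuracy reveals $\sigma$.

The number of possible decoys is at most $\binom{s}{3m}3^{3m}\le\exp(6sk/q)$. This gives condition 1 of Lemma 5.

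For a regular query $c$, put $w_i=\mathrm{sign}(c_i)$ on $m$ coordinates of largest magnitude. Put $w_i=\sigma_i$ on $2m$ other coordinates with $c_i\sigma_i\ge0$; these exist because $3m\le s/4$. Then $\langle\sigma,w\rangle\ge m>s/q$, so $w$ is a decoy, and $\langle c,w\rangle\ge\mathrm{Top}_m(c)$.

Over the random permutation, $\langle c^\flat,v_l\rangle$ has mean at most $sb/q=mb/2$ and variance at most $s^2b^2/(s-1)\le2sb^2$. By Chebyshev's inequality, it exceeds $mb$ with probability at most $2q^2/s=1/(4q)$. A union bound over $l$, together with (7), gives condition 2. Lemma 5 concludes the proof. ∎

### B. Dependence on the metric

One might hope to extend Theorems 1 and 2 to every smooth and strongly convex loss. This is impossible.

**Theorem 4.** *For every sufficiently large $N$, there is an explicit symmetric matrix $A$ with eigenvalues in $[1,3]$ such that the following holds. Approximating $\arg\min_{x\in P}x^\top Ax$ with $\ell_\infty$ error less than 1 requires $\Omega(N^{1/7}/\log N)$ calls. This holds even if $P$ is ternary and the minimizer belongs to $\{0,\pm1\}^N$ and is the midpoint of an edge.*

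*Proof.* By padding, assume that $N=t^5+t^7$ with $t$ even and large. Put $s=t^5$, $m=5t^4$ and $T=\lfloor t/(100\ln(2N))\rfloor$. A vector has a *head* of $s$ coordinates and a *tail* of $s$ groups of $t^2$ coordinates each.

Let $U$ map a head $h$ to the tail that equals $h_g/t$ on group $g$. Then $U^\top U=I$, so

$$A=\begin{pmatrix}2I&U^\top\\U&2I\end{pmatrix}$$

has eigenvalues in $[1,3]$.

Split each group into pairs, and give each pair the values $(1,-1)$ or $(-1,1)$ independently and uniformly. Call the resulting tail $\xi$. The hidden vertices are $(\sigma,\pm\xi)$.

A decoy has an arbitrary head in $\{\pm1\}^s$. Its tail $w$ is constant and equal to $\pm1$ on each of at most $m$ groups, equals $\pm1$ on at most $m$ other coordinates, and is zero elsewhere. We also require $\langle U\sigma,w\rangle>4s$.

For $x=(\sigma,0)$ we have $Ax=(2\sigma,U\sigma)$. The functional $\langle Ax,\cdot\rangle$ equals $2s$ on the hidden vertices and exceeds $2s$ on the decoys. Hence $x$ is the minimizer and is the midpoint of an edge. An output of the stated accuracy reveals $\sigma$.

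The head of the best decoy depends only on the query, and there are at most $(2N)^{2m}$ possible tails. This gives condition 1 of Lemma 5.

Write a query as $(c',c)$, and let $\bar c_g$ be the sum of $c$ over group $g$. If the query is regular, put $w_i=\mathrm{sign}(c_i)$ on $m$ tail coordinates of largest magnitude. Put $w=\sigma_g$ on $m$ groups that avoid these coordinates and satisfy $\bar c_g\sigma_g\ge0$; such groups exist because $2m\le s/4$. Then $\langle U\sigma,w\rangle\ge mt-m/t>4s$. So some decoy has value at least $\|c'\|_1+\mathrm{Top}_m(c)$.

By Hoeffding's inequality, $|\langle c^\flat,\xi\rangle|>mb$ has probability at most $2\exp(-m^2/(4t^7))=2\exp(-25t/4)$. With (7), this gives condition 2, and Lemma 5 applies. ∎

## V. Conclusion and Perspectives

The benefit of sparsity observed in [1] does not depend on the special structure of the $\ell_{1,\infty}$ ball. On every ternary polytope, a bounded face dimension reduces exact Euclidean projection to polylogarithmically many linear optimizations. The dependence on that dimension must be exponential in general, and the statement fails for general quadratic metrics.

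Three questions remain open. The first is to close the gap between $2^J/J$ and $2^{O(J^3)}$. The second is whether the exponent of $\log N$ in Theorem 1 can be made independent of $J$. The third is whether a bound polynomial in $J$ and $\log N$ holds for all inputs on polytopes defined by totally unimodular systems, using only the plain oracle.

## References

[1] G. Perez, L. Condat, and M. Barlaud, "Near-linear time projection onto the $\ell_{1,\infty}$ ball; application to sparse neural networks," arXiv:2307.09836, 2023.

[2] L. Condat, "Linear-time projection onto the $\ell_{1,\infty}$ norm ball," arXiv:2612.41356, 2026.

[3] V. Niculae, A. Martins, M. Blondel, and C. Cardie, "SparseMAP: Differentiable sparse structured inference," ICML, 2018.

[4] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[5] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," NeurIPS, 2015.

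[6] D. Garber, "Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity," NeurIPS, 2020.

[7] D. Garber and N. Wolf, "Frank-Wolfe with a nearest extreme point oracle," COLT, 2021.

[8] D. Garber and O. Meshi, "Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes," NeurIPS, 2016.

[9] D. Garber, "Revisiting decomposition-invariant conditional gradient methods for polytopes," arXiv:2608.01243, 2026.

[10] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7, 1987.

[11] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.* 30, 2020.

[12] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.

[13] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM J. Comput.* 45, 2016.

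[14] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing* 8, 2012.

[15] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.* 73, 1996.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.* 35, 2010.

## Appendix

**Proof of Lemma 2.** Consider the $2\cdot3^k$ linear forms $(u,u')\mapsto\langle\pi,u\rangle$ and $(u,u')\mapsto\langle\pi,u'\rangle$. Define a polytope $\Lambda\subseteq\Delta\times\Delta$ by imposing $f\le f'$ for every pair of these forms that satisfies this inequality at $(\lambda,\lambda')$.

All coefficients are integers of magnitude at most 2. By Cramer's rule, the coordinates of each vertex of $\Lambda$ have a common denominator at most $(2k)!\,2^{2k}\le Q$.

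Write $(\lambda,\lambda')$ as a convex combination of at most $2k$ vertices, and let $(\mu,\mu')$ be their unweighted average. Forms that are equal at $(\lambda,\lambda')$ are equal on all of $\Lambda$, so $\zeta$ is well defined.

If $f<f'$ at $(\lambda,\lambda')$, then $f'-f$ is nonnegative at all the chosen vertices and at least $1/Q$ at one of them. It is therefore at least $1/(2kQ)=2\kappa$ at $(\mu,\mu')$.

The polytope $\Lambda$ has $2^{O(k)}$ constraints and $2^{O(k^2)}$ vertices. Exhaustive search finds the decomposition in $2^{O(k^3)}$ operations. ∎

**Proof of Lemma 3.** The matrix with rows $\pi_0,\dots,\pi_{k-1}$ is a nonsingular integer matrix with entries of magnitude at most 1. The entries of its inverse have magnitude at most $(k-1)!$. Since $\langle\pi_0,u\rangle=0$, the first inequality follows.

For the same reason, each row $\pi$ of $V$ can be written as $\sum_l\beta_l\pi_l$ with $|\beta_l|\le k!$. Let $n(\pi)$ be its multiplicity. If $l\ge1$ and $n_l<n(\pi)$, the greedy choice of $\pi_l$ implies that $\pi$ lies in the span of $\pi_0,\dots,\pi_{l-1}$. Hence $\beta_l=0$ for such $l$, and

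$$n(\pi)\,|\langle\pi,u\rangle|\le k\cdot k!\,\max_{l\ge1}n_l|\langle\pi_l,u\rangle| .$$

Summing over at most $3^k$ patterns gives the second inequality. ∎

**Proof of Lemma 4.** Let $M=112\cdot3^kR/\kappa$, which is an integer of size $2^{O(k^2)}$. Fix $l\ge1$, and let $\nu_l$ be the largest power of two not exceeding $n_l$.

Among the $n_l$ coordinates whose row is $\pi_l$, at least one satisfies

$$|\hat x_i-\langle\pi_l,\lambda^\star\rangle|\le r/n_l\le r/\nu_l .$$

Split $[\hat x_i-r/\nu_l,\ \hat x_i+r/\nu_l]$ into $2M$ equal intervals. One of them, say $I_l$, contains $\langle\pi_l,\lambda^\star\rangle$. Its length is at most $2r/(n_lM)$.

For each $l$, enumerate the pattern $\pi_l$, the value $\hat x_i$, the number $\nu_l$ and the interval $I_l$. This gives at most $\big(9^k\cdot2M(1+\log_2N)\big)^{k-1}$ combinations. For each of them, add to $\mathcal L$ one point $\lambda\in\Delta$ with $\langle\pi_l,\lambda\rangle\in I_l$ for all $l\ge1$, if there is one. Such a point is found by vertex enumeration in $2^{O(k)}$ operations.

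The correct combination is feasible, since $\lambda^\star$ satisfies it. For the point listed with that combination, Lemma 3 gives

$$\|V(\lambda-\lambda^\star)\|_1\le2\cdot3^kRr/M=\kappa r/56 .$$

For $k=1$, the list consists of the single point of $\Delta$. ∎
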